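# A short derivation of the properties of the risk estimate of Stein's covariance estimator

Claude

*Autonomous unpublished manuscript*

## Summary

Rajaratnam and Vincenzi analysed the unbiased estimator of risk of Stein's covariance estimator under entropy loss, for a Gaussian sample of size $n$ in dimension $p$ with $n\ge p>1$. We give a short proof of their lemmas and propositions for arbitrary $p$. A classical determinant shows that the risk estimate of the raw estimator, wherever it is defined, exceeds its infimum by between $Q/2$ and $Q$, where $Q$ is the derivative term that Stein discarded. For the isotonized estimator, a sign argument shows that nearly equal sample eigenvalues are all pooled. We also prove that the three regimes found for $p\le4$ occur for every $n\ge p>1$. The results concern values of the risk estimate, not its expectation.

*Some key words*: Covariance estimation; Entropy loss; Isotonizing algorithm; Lagrange interpolation; Stein's estimator.

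## 1. Introduction

The eigenvalues of a sample covariance matrix tend to be more dispersed than those of the population matrix. Stein (1975, 1986) corrected them by approximately minimizing an unbiased estimator of the risk, which we call the risk estimate. Because the resulting raw estimates may be negative or out of order, he added an isotonizing step, described by Lin & Perlman (1985). Naul et al. (2016) examine the role of that step, and Ledoit & Wolf (2018) develop an alternative estimator through large-dimensional asymptotics.

The closest earlier work is Rajaratnam & Vincenzi (2016), henceforth RV. They showed that, compared with the maximum likelihood estimator, the raw estimator lowers the risk estimate slightly at well-separated eigenvalues, while isotonization lowers it much more at equal eigenvalues. This main result is stated for arbitrary $p$ in six parts, their Lemmas 1–3 and Propositions 1–3. They also identified three regimes of behaviour, analytically for $p=2$ and with numerical help for $p=3,4$.

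We prove all six statements without using any result of RV. Three observations keep the argument short. First, the logarithmic part of the raw risk estimate is a log-determinant controlled by the derivative part, so one inequality governs both the singularities and the well-separated limit. Second, all the special eigenvalue configurations that we need come from one maximization. Third, positivity alone determines the isotonized estimator near equal eigenvalues, so the steps of the algorithm need not be followed. These observations also give the three regimes in every dimension, with no numerical work and no enumeration of pooling patterns.

The matrix behind the first observation is Calogero's representation of a differential operator by Lagrange interpolation (Calogero, 2001, § 2.4). The second adapts Stieltjes' electrostatic argument (Szegő, 1975, § 6.7). The fact that the derivative terms dominate near a singularity is due to RV. Their proofs, the only others known to us, are in an online supplement that we have not seen. Our comparison is therefore with the treatment in their article, and we claim no novelty for the routine Taylor expansions below.

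## 2. Preliminaries

Throughout, $n\ge p>1$ are integers and $m=n-p+1$. Let $X_1,\dots,X_n$ be independent $N_p(0,\Sigma)$ vectors with $\Sigma$ positive definite. Write $\sum_iX_iX_i^{\mathrm T}=H\,\mathrm{diag}(l_j)H^{\mathrm T}$, where $H$ is orthogonal and, almost surely, $l_1>\dots>l_p>0$. For the estimator $\hat\Sigma=H\,\mathrm{diag}\{l_j\psi_j(l)\}H^{\mathrm T}$ and the loss $\mathrm{tr}(\hat\Sigma\Sigma^{-1})-\log\det(\hat\Sigma\Sigma^{-1})-p$, Stein's risk estimate is

$$
F(l)=\sum_{j=1}^p\Big(\alpha_j\psi_j+2l_j\frac{\partial\psi_j}{\partial l_j}-\log\psi_j\Big)-p-\sum_{j=1}^pE(\log\chi^2_{n-j+1}),\tag{1}
$$

where

$$
\alpha_j=m+l_js_j,\qquad s_j=2\sum_{i\ne j}\frac1{l_j-l_i}.\tag{2}
$$

We study the function (1) pointwise, and its unbiasedness plays no part in the proofs.

The maximum likelihood estimator has $\psi_j=1/n$, and Stein's raw estimator has $\psi_j=1/\alpha_j$. Only two features of the definition of the isotonized estimator are needed:

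(a) it equals the raw estimator when $l_1/\alpha_1\ge\dots\ge l_p/\alpha_p>0$;

(b) it always splits $\{1,\dots,p\}$ into blocks $J$ of consecutive indices with $\sum_{j\in J}\alpha_j>0$, and estimates each eigenvalue in $J$ by $\sum_{j\in J}l_j/\sum_{j\in J}\alpha_j$.

For these estimators, (1) depends on $l$ only through $x=(l_2/l_1,\dots,l_p/l_{p-1})\in(0,1)^{p-1}$. We denote it by $K$, $f^{\mathrm{St}}(x)$ and $f^{\mathrm{St+iso}}(x)$, respectively. The domain of $f^{\mathrm{St}}$ is

$$
\Omega_{p,n}=\{x\in(0,1)^{p-1}:\alpha_j>0\ (j=1,\dots,p)\}.
$$

We evaluate $f^{\mathrm{St+iso}}$ on open sets where the blocks do not change. Values at the corners $0=(0,\dots,0)$ and $\mathbf 1=(1,\dots,1)$ are limits. RV measure the reductions by

$$
\kappa_0=\frac{K-f^{\mathrm{St}}(0)}{K},\qquad
\kappa_1=\frac{K-f^{\mathrm{St+iso}}(\mathbf 1)}{K-f^{\mathrm{St}}(0)},\qquad
\kappa_2=\frac{K-f^{\mathrm{St+iso}}(\mathbf 1)}{K}.
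$$

## 3. The risk estimate: basic identities

By (2), $\alpha_j=n+b_j$ with $b_j=\sum_{i\ne j}(l_j+l_i)/(l_j-l_i)$. Antisymmetry gives $\sum_jb_j=\sum_js_j=0$. Hence $\sum_j\alpha_j=np$, and $K$ is the constant $\sum_j\{\log n-E(\log\chi^2_{n-j+1})\}$.

The standard expansion of the digamma function (Abramowitz & Stegun, 1964, formula 6.3.18) gives

$$
E(\log\chi^2_\nu)=\log2+\frac{\Gamma'(\nu/2)}{\Gamma(\nu/2)}=\log\nu-\frac1\nu-\frac1{3\nu^2}+O(\nu^{-4}).
$$

The $j$th term of $K$ is thus $j/n+(3j^2-1)/(6n^2)+O(n^{-3})$. For fixed $p$ it follows that

$$
K=\frac{p(p+1)}{2n}\Big\{1+\frac{2p^2+3p-1}{6(p+1)n}+O(n^{-2})\Big\}.\tag{3}
$$

For the raw estimator, let $C$ be the skew-symmetric matrix with entries $C_{ij}=2(l_il_j)^{1/2}/(l_i-l_j)$ for $i\ne j$, and put $w_j=\sum_iC_{ij}^2>0$. Differentiating (2) gives $-2l_j\,\partial\alpha_j/\partial l_j=w_j$, so (1) becomes

$$
f^{\mathrm{St}}(x)-K=Q(x)+\sum_{j=1}^p\log\frac{\alpha_j}{n},\qquad Q(x)=\sum_{j=1}^p\frac{w_j}{\alpha_j^2}.\tag{4}
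$$

Here $Q$ is the sum of the derivative terms in (1).

As $x\to0$, we have $l_j/l_i\to0$ for all $i<j$. Therefore $C\to0$ and $b_j\to r_j=p+1-2j$, so that $\alpha_j\to n+r_j>0$ and $Q\to0$. Pairing $r_j$ with $r_{p+1-j}=-r_j$ in (4) gives

$$
G_{p,n}=K-f^{\mathrm{St}}(0)=-\sum_{1\le j\le p/2}\log\Big\{1-\frac{(p+1-2j)^2}{n^2}\Big\}.\tag{5}
$$

## 4. The risk estimate of the raw estimator

### 4·1. *The case $p=2$*

The main idea is already visible in two dimensions. With $t=(l_1+l_2)/(l_1-l_2)$, we have $\alpha_1=n+t$, $\alpha_2=n-t$ and $C_{12}^2=t^2-1$. Thus $\alpha_1\alpha_2+C_{12}^2=n^2-1$ does not depend on the data. By (4) and (5),

$$
f^{\mathrm{St}}(x)-f^{\mathrm{St}}(0)=Q(x)-\log\Big(1+\frac{C_{12}^2}{\alpha_1\alpha_2}\Big).
$$

On $\Omega_{2,n}$ the logarithm lies between $0$ and $C_{12}^2/(\alpha_1\alpha_2)$, which is at most $Q/2$. The constant $\alpha_1\alpha_2+C_{12}^2$ is a determinant, and in that form the argument works in any dimension.

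### 4·2. *The case of general $p$*

Proofs of the statements in this subsection and in § 5·2 are in the Appendix. The first is a form of Calogero's result.

**Lemma 1.** *Let $A=\mathrm{diag}(\alpha_1,\dots,\alpha_p)$. For all $l_1>\dots>l_p>0$, the eigenvalues of $A+C$ are $n+r_1,\dots,n+r_p$.*

**Proposition 1.** *For all $n\ge p>1$ and $x\in\Omega_{p,n}$,*

$$
\tfrac12Q(x)\le f^{\mathrm{St}}(x)-f^{\mathrm{St}}(0)\le Q(x).\tag{6}
$$

In particular, $f^{\mathrm{St}}(0)$ is the infimum of $f^{\mathrm{St}}$. The reduction $G_{p,n}$, which RV evaluate at the origin, therefore bounds the reduction over the whole domain. The next lemma shows that every pattern of zeros among $\alpha_2,\dots,\alpha_p$ occurs.

**Lemma 2.** *For all $n\ge p>1$ and every $M\subseteq\{2,\dots,p\}$, there exist $l_1>\dots>l_p>0$ with $\alpha_j=0$ for $j\in M$ and $\alpha_j=l_j>0$ for $j\notin M$.*

This contains RV's Lemma 1, which asserts the existence of one set $M$ with this sign pattern. Their printed condition $|M|>1$ cannot hold when $p=2$, and must there be read as $|M|\ge1$.

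**Proposition 2.** *Let $n\ge p>1$.*

(i) *Suppose that at $\tilde x\in(0,1)^{p-1}$ all the $\alpha_j$ are nonnegative and at least one is zero. Then $\tilde x$ is a limit point of $\Omega_{p,n}$, and $f^{\mathrm{St}}(x)\to+\infty$ as $x\to\tilde x$ in $\Omega_{p,n}$.*

(ii) *Fix $p$ and $x\in(0,1)^{p-1}$. Then $x\in\Omega_{p,n}$ for all large $n$ and, as $n\to\infty$,*

$$
f^{\mathrm{St}}(x)=K+\frac1{n^2}\sum_{j=1}^p\Big(w_j-\frac{b_j^2}{2}\Big)+O(n^{-3}).\tag{7}
$$

*The convergence is not uniform in $x$: for every $n$, $f^{\mathrm{St}}-K$ is unbounded on $\Omega_{p,n}$.*

(iii) *At every $x\in(0,1)^{p-1}$ sufficiently near $0$, the raw estimates are positive and strictly decreasing, and $f^{\mathrm{St}}(x)<K$. For fixed $n$, $G_{p,n}$ is strictly increasing in $p$ for $1<p\le n$.*

(iv) *For fixed $p$ and $n\to\infty$, $G_{p,n}\sim p(p^2-1)/(6n^2)$ and $\kappa_0\sim(p-1)/(3n)$.*

Parts (i)–(iii) are RV's Propositions 1–3, and part (iv) is their Lemma 2. Substituting $l_j/l_i=x_i\cdots x_{j-1}$ $(i<j)$ in $w_j$ and $b_j$ turns (7) into their equation (10).

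## 5. The risk estimate of the isotonized estimator

### 5·1. *The case $p=2$*

In the notation of § 4·1, the raw estimates are positive and ordered exactly when $t\le n^{1/2}$. At $t=n^{1/2}$ they coincide, and (4) gives

$$
f^{\mathrm{St}}-K=\frac{2(n+1)}{n(n-1)}+\log\Big(1-\frac1n\Big)>0.
$$

The risk estimate thus exceeds $K$ just before pooling begins. When $t\ge n$, we have $\alpha_2\le0$, and property (b) forces pooling without any reference to order. Both features persist in higher dimensions.

### 5·2. *The case of general $p$*

**Proposition 3.** *Let $n\ge p>1$ and $\bar l=p^{-1}\sum_jl_j$. If $l_p/l_1>(n-1)/(n+1)$, then the isotonized estimator is $(\bar l/n)I$ and*

$$
f^{\mathrm{St+iso}}(x)-K=\frac{n-p-1}{n}\sum_{j=1}^p\frac{\bar l}{l_j}-\sum_{j=1}^p\log\frac{\bar l}{l_j}+\frac2n-p.\tag{8}
$$

*In particular, $K-f^{\mathrm{St+iso}}(\mathbf 1)=\{p(p+1)-2\}/n$. For fixed $p$ and $n\to\infty$,*

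$$
\kappa_1\sim\frac{6\{p(p+1)-2\}n}{p(p^2-1)},\qquad
\kappa_2=2\Big\{1-\frac2{p(p+1)}\Big\}\Big\{1-\frac{2p^2+3p-1}{6(p+1)n}\Big\}+O(n^{-2}).
$$

The last display is RV's Lemma 3, which completes their six statements. The remaining two results go further, and are not needed for those statements. The first establishes the three regimes in every dimension.

**Proposition 4.** *For all $n\ge p>1$, each of the following holds on some nonempty open subset of $(0,1)^{p-1}$:*

(i) *no pooling occurs and $f^{\mathrm{St+iso}}=f^{\mathrm{St}}<K$;*

(ii) *no pooling occurs and $f^{\mathrm{St+iso}}=f^{\mathrm{St}}>K$;*

(iii) *pooling occurs and $f^{\mathrm{St+iso}}<K$.*

The second compares the reductions without asymptotics, so it applies when $p$ grows with $n$.

**Proposition 5.** *For all $n\ge p>1$, we have $0<\kappa_0<1$ and $\kappa_1>3n/p$.*

## 6. Discussion

Inequality (6) explains why the gain from the raw estimator is limited. Relative to maximum likelihood, its risk estimate consists of a fixed gain $G_{p,n}$ and a loss comparable to the term $Q$ that was ignored in deriving it. The region of improvement accordingly lies between $\{Q<G_{p,n}\}$ and $\{Q<2G_{p,n}\}$ within $\Omega_{p,n}$. By Propositions 1 and 5, the reduction from pooling at $x=\mathbf 1$ is more than $3n/p$ times any reduction that the raw estimator attains.

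Like the statements of RV that they contain, these results are pointwise. To turn them into comparisons of risk at a given $\Sigma$, one would also have to control the partially pooled regions and integrate against the distribution of the sample eigenvalues. We have not attempted this.

## Appendix

### *Proofs of the main results*

*Proof of Lemma* 1. The operator $T=m+2z\,d/dz$ acts on polynomials of degree less than $p$. Since $Tz^k=(m+2k)z^k$, its eigenvalues are $m,m+2,\dots,m+2(p-1)$, which are the numbers $n+r_j$.

Let $P_j(z)=\prod_{k\ne j}(z-l_k)$. By Lagrange interpolation, the matrix of $T$ in the basis $P_1,\dots,P_p$ has entries $(TP_j)(l_i)/P_i(l_i)$. For $i=j$ this is $\alpha_j$. For $i\ne j$ it is $2l_i/(l_i-l_j)$, because $P_j(l_i)=0$ and $P_j'(l_i)=P_i(l_i)/(l_i-l_j)$. Multiplying entry $(i,j)$ by $(l_j/l_i)^{1/2}$ is a similarity transformation, and it produces $A+C$. □

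*Proof of Proposition* 1. On $\Omega_{p,n}$ the matrix $B=A^{-1/2}CA^{-1/2}$ is real and skew-symmetric. Lemma 1 gives $\det(I+B)=\prod_j\{(n+r_j)/\alpha_j\}$, so by (4),

$$
f^{\mathrm{St}}(x)-f^{\mathrm{St}}(0)=Q-\log\det(I+B).
$$

Since $(I+B)^{\mathrm T}(I+B)=I+B^{\mathrm T}B$, and $0\le\log(1+u)\le u$ for $u\ge0$,

$$
0\le2\log\det(I+B)\le\mathrm{tr}(B^{\mathrm T}B)=\sum_{i,j}\frac{C_{ij}^2}{\alpha_i\alpha_j}\le\sum_{i,j}\frac{C_{ij}^2}{2}\Big(\frac1{\alpha_i^2}+\frac1{\alpha_j^2}\Big)=Q.\qquad\square
$$

*Proof of Lemma* 2. On the cone $l_1\ge\dots\ge l_p\ge0$, consider the continuous function

$$
U(l)=\exp\Big(-\sum_{j\notin M}l_j\Big)\prod_jl_j^m\prod_{i<j}(l_i-l_j)^2.
$$

It is positive in the interior and zero on the boundary. It tends to zero at infinity because $1\notin M$. It therefore has an interior maximum, where every $\partial\log U/\partial l_j$ vanishes. By (2), this derivative is $\alpha_j/l_j$ for $j\in M$ and $\alpha_j/l_j-1$ otherwise. □

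*Proof of Proposition* 2. (i) Subtracting $\varepsilon\in(0,l_p)$ from every $l_j$ leaves the $s_j$ unchanged. It therefore increases $\alpha_j/l_j=m/l_j+s_j$ by

$$
\frac{m\varepsilon}{l_j(l_j-\varepsilon)}>0.\tag{A1}
$$

Letting $\varepsilon\to0$ shows that $\tilde x$ is a limit point of $\Omega_{p,n}$. As $x\to\tilde x$, some $\alpha_j$ tends to zero while $w_j$ has a positive limit. Hence $Q\to\infty$, and the lower bound in (6) applies.

(ii) The $b_j$ and $w_j$ do not depend on $n$. Put $\alpha_j=n+b_j$ in (4), expand in $1/n$, and use $\sum_jb_j=0$ to obtain (7). Unboundedness follows from (i) and Lemma 2 with $M=\{p\}$.

(iii) Each summand in (5), taken with its minus sign, is positive and strictly increasing in $p$, and the number of summands is nondecreasing. So $G_{p,n}$ is positive and strictly increasing in $p$. As $x\to0$, the $\alpha_j$ have positive limits, so the ratio $x_j\alpha_j/\alpha_{j+1}$ of consecutive raw estimates tends to zero. Also $f^{\mathrm{St}}-K\le Q-G_{p,n}$ by (6), and $Q\to0$.

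(iv) Since $\sum_{j=1}^pr_j^2=p(p^2-1)/3$, equation (5) gives $G_{p,n}=p(p^2-1)/(6n^2)+O(n^{-4})$. Now divide by (3). □

*Proof of Proposition* 3. The hypothesis gives $(l_i+l_j)/(l_i-l_j)>n$ for all $i<j$. For $1\le k<p$, the terms of $\sum_{j>k}b_j$ with both indices above $k$ cancel, so

$$
\sum_{j>k}\alpha_j=n(p-k)-\sum_{i\le k<j}\frac{l_i+l_j}{l_i-l_j}<n(p-k)(1-k)\le0.
$$

By property (b), the last block cannot be $\{k+1,\dots,p\}$. There is thus a single block, and $\sum_j\alpha_j=np$ gives $\psi_j=\bar l/(nl_j)$.

From $\sum_js_j=0$ we get $\sum_j\alpha_j\psi_j=m\sum_j\psi_j$. Moreover, $2l_j\,\partial\psi_j/\partial l_j=2/(np)-2\psi_j$. Substitution in (1) gives (8). Letting every $\bar l/l_j$ tend to $1$ gives $K-f^{\mathrm{St+iso}}(\mathbf 1)=\{p(p+1)-2\}/n$. Dividing by $G_{p,n}$ and by $K$, and using Proposition 2(iv) and (3), gives the formulae for $\kappa_1$ and $\kappa_2$. □

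### *Proofs of the additional results*

*Proof of Proposition* 4. Part (i) follows from Proposition 2(iii) and property (a). Part (iii) follows from Proposition 3 and the continuity of (8) at $\mathbf 1$.

For (ii), take the point of Lemma 2 with $M$ empty, so that $\alpha_j=l_j$ and $s_j=1-m/l_j$ for all $j$. Put $e_1=\sum_jl_j^{-1}$ and $e_2=\sum_{i<j}(l_il_j)^{-1}$. The definition of $s_j$ gives

$$
\sum_js_j=0,\qquad\sum_j\frac{s_j}{l_j}=-2e_2,\qquad\sum_js_j^2=8\sum_{i<j}\frac1{(l_i-l_j)^2}.
$$

The first two identities follow by pairing $(i,j)$ with $(j,i)$. In the third, the cross terms cancel, because the three cyclic shifts of $\{(l_j-l_i)(l_j-l_k)\}^{-1}$ sum to zero.

Substituting $s_j=1-m/l_j$, the first identity gives $me_1=p$. The second gives $e_1-m(e_1^2-2e_2)=-2e_2$, that is, $2(m+1)e_2=(p-1)e_1$. Together they also give $\sum_js_j^2=\sum_js_j(1-m/l_j)=2me_2$. By the third identity,

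$$
Q=\sum_{i<j}\frac{4(l_i^2+l_j^2)}{l_il_j(l_i-l_j)^2}=\sum_js_j^2+4e_2=2(m+2)e_2>(p-1)e_1.
$$

Since $\log u\ge1-1/u$, we have $\sum_j\log(\alpha_j/n)\ge p-ne_1=-(p-1)e_1$. By (4), $f^{\mathrm{St}}>K$ at this point.

Now subtract a small $\varepsilon>0$ from every $l_j$. The ratios $\alpha_j/l_j$, which were all equal to $1$, increase by the amounts (A1), and these are strictly increasing in $j$. The raw estimates are then positive and strictly decreasing, while $f^{\mathrm{St}}>K$ persists by continuity. These strict inequalities hold on an open set, on which property (a) applies. □

*Proof of Proposition* 5. We have $f^{\mathrm{St}}(0)=\sum_j\{\log(n+r_j)-E(\log\chi^2_{n-j+1})\}$. This is positive by Jensen's inequality, since $n+r_j\ge n-j+1$. Thus $0<G_{p,n}<K$, which is the claim about $\kappa_0$.

The function $g(u)=-\tfrac12\log(1-u^2)$ is convex on $(-1,1)$, and its power series shows that $g(\theta u)\le\theta^2g(u)$ for $0\le\theta\le1$. The numbers $r_j/p$ are the midpoints of $p$ equal subintervals of $(-1,1)$. Hence

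$$
G_{p,n}=\sum_{j=1}^pg\Big(\frac{r_j}n\Big)\le\frac{p^2}{n^2}\sum_{j=1}^pg\Big(\frac{r_j}p\Big)\le\frac{p^3}{2n^2}\int_{-1}^1g(u)\,du=\frac{(1-\log2)p^3}{n^2}<\frac{p^3}{3n^2}.
$$

Proposition 3 gives $K-f^{\mathrm{St+iso}}(\mathbf 1)\ge p^2/n$, so $\kappa_1>3n/p$. □
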